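# A SHORT PROOF OF GFRERER'S SECOND-ORDER NECESSARY CONDITIONS IN THE DEGENERATE CASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Gfrerer's second-order necessary condition for local weak minimizers of problems with a constraint $g(x)\in K$. As in the original theorem, the spaces are arbitrary Banach spaces, $K$ is closed and convex, the ordering cone has nonempty interior, the data satisfy two Lipschitz-type linearization estimates, and no constraint qualification is imposed. The proof rests on one inequality, valid on every ball near the minimizer on which the data are a Lipschitz perturbation of a linear operator. It follows from Ekeland's principle and the sum rule of convex analysis. We also derive Gfrerer's multiplier rule for a fixed direction, under his differentiability, tangency and compactness assumptions, and shorten the proof of his criterion for the last of these.

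**Key words.** Second-order necessary conditions, degenerate constraints, Ekeland's variational principle, vector optimization.

**AMS subject classifications.** 49K27, 90C29, 90C30

## 1. Introduction.

Let $X,U,V$ be real Banach spaces, let $K\subset V$ be closed and convex, and let $L\subset U$ be a closed convex cone with $\operatorname{int}L\neq\emptyset$. Given $f:X\to U$ and $g:X\to V$, we study the problem

$$(P)\qquad L\text{-minimize } f(x)\quad\text{subject to}\quad g(x)\in K.$$

When the linearized constraint degenerates, the usual second-order necessary conditions can hold at a point for reasons unrelated to optimality. Avakov [2] obtained informative conditions for degenerate equality constraints. For convex set constraints, a theory based on 2-regularity is given in [1]. Gfrerer [8], extending his work [7], proved a general necessary condition for (P) that needs no constraint qualification [8, Theorem 3.1], and deduced from it a multiplier rule for a fixed direction [8, Theorem 4.6]. We reprove both results without additional hypotheses.

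The proof in [8] is indirect. Assuming that the condition fails, it constructs points near the minimizer at which a certain multifunction is metrically regular. It relies on four results of [7]: a geometric description of a signed distance function, an error bound for the linearized inclusion, an existence and regularity theorem for the nonlinear inclusion, and the incompatibility of such regular points with optimality. We use none of them. Instead we bound the signed distance from below on a ball of any small radius (Proposition 3.1). Subtracting this bound, at a suitable radius, from the hypothesis of the theorem gives the conclusion (Theorem 3.2). No feasible or nearly feasible point has to be constructed, and metric regularity does not appear.

The tools are classical. Shifting the objective and applying Ekeland's principle to a positive residual is Clarke's device for proving multiplier rules [4]. Proposition 3.1 can be read as a dual form of a Lyusternik–Graves theorem, and the use of Ekeland's principle for such theorems goes back to Ioffe [11]. Its closest predecessors are the results of [7] quoted as Theorems 2.7 and 2.8 in [8]. A comparison of two radii also occurs in the proof of [8, Theorem 4.6], after the general condition has been established. What we add is the inequality in the form (3.1), and the observation that this comparison then proves the general condition itself.

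Later work obtains related conditions from generalized differentiation. See [9], [10] for directional regularity and pseudo-regularity, [3] for a finite dimensional theory, [12] for approximate stationarity via Ekeland's principle, and [13] for directional conditions in Asplund spaces. We know of no other proof of the two theorems of [8] in their original generality.

**Definition 1.1.** *A point $\bar x$ with $g(\bar x)\in K$ is a* local weak minimizer *for (P) if it has a neighborhood $N$ containing no $x$ with $g(x)\in K$ and $f(x)-f(\bar x)\in-\operatorname{int}L$.*

We keep the notation of [8]. Fix a feasible point $\bar x$, give $Y:=U\times V$ the maximum norm, and put

$$h(x):=(f(x)-f(\bar x),\,g(x)),\qquad C:=(-L)\times K.$$

**Assumption 1.** *The mapping $h$ is Fréchet differentiable at $\bar x$, and there is $\eta\ge0$ such that, for all $x,x'$ in some ball around $\bar x$,*

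$$\|h(x')-h(x)-h'(\bar x)(x'-x)\|\le\eta\max\{\|x'-\bar x\|,\|x-\bar x\|\}\,\|x'-x\|.$$

We write $\mathcal B_Z$ and $\mathcal S_Z$ for the closed unit ball and the unit sphere of a space $Z$, and $L(X,Y)$ for the bounded linear operators. The support function of $C$ is $\sigma_C$, the distance to $C$ is $d(\cdot,C)$, and $N_C$ is the normal cone of convex analysis. The set of positive sequences tending to $0$ is $\mathbb T$. The Fritz John multipliers form the set

$$\Lambda_{FJ}:=\{y^*\in N_C(h(\bar x))\;:\;y^*\neq0,\ h'(\bar x)^*y^*=0\}.$$

## 2. Preliminaries.

For $y\in Y$, $A\in L(X,Y)$ and $\kappa\ge0$, the signed distance function of [7] is

$$\hat d_C(y,A,\kappa):=\sup_{y^*\in\mathcal S_{Y^*}}\{\langle y^*,y\rangle-\sigma_C(y^*)-\kappa\|A^*y^*\|\}.$$

We need nothing about it beyond this definition. The two main theorems use the following standard results.

**Theorem 2.1** (Ekeland [5]). *Let $\Omega\subset X$ be nonempty and closed, let $\phi:\Omega\to\mathbb R$ be continuous and bounded below, and let $\epsilon>0$. Then some $b\in\Omega$ satisfies $\phi(b)\le\phi(x)+\epsilon\|x-b\|$ for all $x\in\Omega$.*

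**Theorem 2.2** (convex sum and chain rule, [6, Chapter I, §5]). *Let $p:Y\to\mathbb R$ be convex and continuous, and let $q:X\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous with $q(0)=0$. Let $y\in Y$ and $A\in L(X,Y)$. If $p(y)\le p(y+As)+q(s)$ for all $s\in X$, then some $y^*\in\partial p(y)$ satisfies $\langle y^*,As\rangle+q(s)\ge0$ for all $s\in X$.*

We shall take $p=d(\cdot,C)$ and $y\notin C$. In this case every $y^*\in\partial p(y)$ satisfies

$$\|y^*\|=1,\qquad\langle y^*,y\rangle\ge\sigma_C(y^*).\tag{2.1}$$

Indeed, $\|y^*\|\le1$ because $p$ is 1-Lipschitz. The subgradient inequality gives $\langle y^*,y-c\rangle\ge d(y,C)>0$ for all $c\in C$. This yields the second assertion, and also $\|y^*\|\ge1$ on letting $\|y-c\|$ tend to $d(y,C)$.

## 3. A general necessary condition.

Our basic inequality requires no differentiability.

**Proposition 3.1.** *Let $\bar x$ be a local weak minimizer for (P), with $N$ as in Definition 1.1. Let $\Omega=a+r\mathcal B_X\subset N$ with $r>0$, and let $A\in L(X,Y)$ be such that $h-A$ is Lipschitz on $\Omega$ with constant $\ell$. Then*

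$$\hat d_C(h(a),A,r)\ge-3\ell r.\tag{3.1}$$

*Proof.* Fix $\epsilon>0$, choose $u\in\operatorname{int}L$ with $\|u\|\le\epsilon$, and put $e:=(u,0)$. Since $L+u\subset\operatorname{int}L$, minimality gives $h(x)+e\notin C$ for all $x\in\Omega$. Apply Theorem 2.1 to $\phi(x):=d(h(x)+e,C)$ to obtain $b\in\Omega$, and put $y:=h(b)+e\notin C$. For $x\in\Omega$ we have

$$d(y,C)\le d(h(x)+e,C)+\epsilon\|x-b\|\le d(y+A(x-b),C)+(\ell+\epsilon)\|x-b\|.$$

Now use Theorem 2.2 with $p=d(\cdot,C)$, and with $q(s)=(\ell+\epsilon)\|s\|$ on $\Omega-b$ and $q=+\infty$ elsewhere. By (2.1) and $\|x-b\|\le2r$, it provides $y^*\in\mathcal S_{Y^*}$ such that

$$\langle y^*,y+A(x-b)\rangle-\sigma_C(y^*)\ge-2r(\ell+\epsilon)\qquad\text{for all }x\in\Omega.$$

The vectors $y+A(x-b)$ and $h(a)+A(x-a)$ differ by $(h-A)(b)-(h-A)(a)+e$, which has norm at most $\ell r+\epsilon$. Hence

$$\langle y^*,h(a)+A(x-a)\rangle-\sigma_C(y^*)\ge-3\ell r-(2r+1)\epsilon\qquad\text{for all }x\in\Omega.$$

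The infimum of the left side over $\Omega$ is $\langle y^*,h(a)\rangle-\sigma_C(y^*)-r\|A^*y^*\|$, which is at most $\hat d_C(h(a),A,r)$. Let $\epsilon\to0$. □

The next theorem contains [8, Theorem 3.1], whose conclusion is (3.5). That statement also supposes that $\bar x$ is not an essential local minimizer of second order, a hypothesis we do not use.

**Theorem 3.2.** *Let $\bar x$ be a local weak minimizer for (P) and let Assumption 1 hold. Let $(z_n)\subset\mathcal S_X$ and $(t_n),(\tau_n)\in\mathbb T$, put $x_n:=\bar x+t_nz_n$, and suppose that*

$$\limsup_{n\to\infty}t_n^{-2}\hat d_C(h(x_n),h'(\bar x),\tau_nt_n)\le0.\tag{3.2}$$

*Suppose also that $(A_n)\subset L(X,Y)$, $\gamma,R>0$ and $(\varphi_n)\in\mathbb T$ satisfy*

$$\|h(x')-h(x)-A_n(x'-x)\|\le\big(\varphi_nt_n+\gamma\max\{\|x'-x_n\|,\|x-x_n\|\}\big)\|x'-x\|\tag{3.3}$$

*for all $n$ and all $x,x'\in x_n+Rt_n\mathcal B_X$. Then there are $y_n^*\in\mathcal S_{Y^*}$ with*

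$$\langle y_n^*,h(x_n)\rangle-\sigma_C(y_n^*)=o(t_n^2),\qquad\|A_n^*y_n^*\|=o(t_n).\tag{3.4}$$

*In particular,*

$$\liminf_{n\to\infty}t_n^{-2}\hat d_C(h(x_n),A_n,Tt_n)\ge0\qquad\text{for every }T>0.\tag{3.5}$$

*Proof.* It suffices to consider large $n$. Comparing (3.3) with Assumption 1 for $x=x_n$ and $x'\to x_n$ gives $\|A_n-h'(\bar x)\|\le(\varphi_n+\eta)t_n$. Replacing $h'(\bar x)$ by $A_n$ in (3.2) therefore changes $\hat d_C$ by at most $\tau_n(\varphi_n+\eta)t_n^2=o(t_n^2)$. So we can choose $(\rho_n)\in\mathbb T$ with $\rho_n\ge2\tau_n$ and

$$\hat d_C(h(x_n),A_n,\tau_nt_n)\le\rho_n^2t_n^2.\tag{3.6}$$

Put $\lambda_n:=\varphi_n+\gamma\rho_n$, so that $(\lambda_n)\in\mathbb T$. The ball $x_n+\rho_nt_n\mathcal B_X$ lies in $N$, and by (3.3) the mapping $h-A_n$ is Lipschitz on it with constant $\lambda_nt_n$. Proposition 3.1 gives

$$\hat d_C(h(x_n),A_n,\rho_nt_n)\ge-3\lambda_n\rho_nt_n^2.$$

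Choose $y_n^*\in\mathcal S_{Y^*}$ attaining this last supremum to within $\lambda_n\rho_nt_n^2$, and set

$$\alpha_n:=t_n^{-2}\big(\langle y_n^*,h(x_n)\rangle-\sigma_C(y_n^*)\big),\qquad\beta_n:=t_n^{-1}\|A_n^*y_n^*\|.$$

This choice and (3.6) yield

$$\rho_n\beta_n-4\lambda_n\rho_n\le\alpha_n\le\tau_n\beta_n+\rho_n^2.$$

Since $\tau_n\le\rho_n/2$, it follows that $\beta_n\le8\lambda_n+2\rho_n\to0$, and then $\alpha_n\to0$. This is (3.4). Finally, $t_n^{-2}\hat d_C(h(x_n),A_n,Tt_n)\ge\alpha_n-T\beta_n\to0$. □

*Remark.* Proposition 3.1 also contains the necessary condition of [7], quoted as (2.1) in [8]. Let $\bar x$ be a local weak minimizer satisfying Assumption 1, and let $\tau>0$ and $t=\|x-\bar x\|>0$ be small. Taking $a=x$, $A=h'(\bar x)$, $r=\tau t$ and $\ell=\eta(1+\tau)t$ gives that condition with an explicit rate:

$$t^{-2}\hat d_C(h(x),h'(\bar x),\tau t)\ge-3\eta\tau(1+\tau).$$

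## 4. Second-order necessary conditions for a fixed direction.

Fix $z\in\mathcal S_X$ and $\vec t=(t_n)\in\mathbb T$, and put $x_n:=\bar x+t_nz$. The following notions are those of [8]. The tangent sets originate with Penot [14].

**Definition 4.1.** *Let $h$ be differentiable at $\bar x$.*

1. *We write $w=h''_{\vec t}(\bar x;z)$ if $h(x_n)=h(\bar x)+t_nh'(\bar x)z+\frac12t_n^2w+o(t_n^2)$.*
2. *We write $B=(h')'_{\vec t}(\bar x;z)$ if $B\in L(X,Y)$ and (3.3) holds with $A_n=h'(\bar x)+t_nB$ for some $\gamma,R>0$ and $(\varphi_n)\in\mathbb T$.*
3. *For $s\in X$, the second-order compound tangent set $C''(s):=C''_{h'(\bar x),\vec t}(h(\bar x);s)$ consists of those $y\in Y$ for which some sequence $s_n\to s$ satisfies*
$$d\big(h(\bar x)+t_nh'(\bar x)s_n+\tfrac12t_n^2y,\;C\big)=o(t_n^2).$$

To keep the limiting multiplier nonzero, [8] imposes the following condition, which is automatic if $\dim Y<\infty$.

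**Assumption 2.** *With $B=(h')'_{\vec t}(\bar x;z)$, every sequence $(y_n^*)\subset\mathcal S_{Y^*}$ satisfying*

$$\sigma_C(y_n^*)-\langle y_n^*,h(\bar x)\rangle=o(t_n),\qquad\|(h'(\bar x)+t_nB)^*y_n^*\|=o(t_n)\tag{4.1}$$

*has a nonzero weak-$*$ accumulation point.*

We now prove [8, Theorem 4.6]. There $z$ and $s$ are taken in the critical cone, a restriction the proof does not need.

**Theorem 4.2.** *Let $\bar x$ be a local weak minimizer for (P). Suppose that $w=h''_{\vec t}(\bar x;z)$ and $B=(h')'_{\vec t}(\bar x;z)$ exist, that $w\in C''(z)$, and that Assumptions 1 and 2 hold. Then there are $\bar y^*\in\Lambda_{FJ}$ and $\bar\mu^*\in(\operatorname{Ker}h'(\bar x))^\perp$ such that $B^*\bar y^*+\bar\mu^*=0$ and*

$$\langle\bar\mu^*,z-s\rangle+\tfrac12\langle\bar y^*,w-y\rangle\ge0\qquad\text{for all }s\in X,\ y\in C''(s).\tag{4.2}$$

*Proof.* By Definition 4.1, whenever $y\in C''(s)$ there are $s_n\to s$ and $c_n\in C$ with

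$$h(x_n)-c_n=t_nh'(\bar x)(z-s_n)+\tfrac12t_n^2(w-y)+o(t_n^2).\tag{4.3}$$

First take $(s,y)=(z,w)$ and put $\tau_n:=\|z-s_n\|+t_n$. Then, uniformly in $y^*\in\mathcal S_{Y^*}$,

$$\langle y^*,h(x_n)\rangle-\sigma_C(y^*)\le\langle y^*,h(x_n)-c_n\rangle\le\tau_nt_n\|h'(\bar x)^*y^*\|+o(t_n^2).$$

Thus (3.2) holds. Theorem 3.2, with $A_n=h'(\bar x)+t_nB$, provides $y_n^*\in\mathcal S_{Y^*}$ such that

$$\sigma_C(y_n^*)=\langle y_n^*,h(x_n)\rangle+o(t_n^2),\qquad\|t_n^{-1}h'(\bar x)^*y_n^*+B^*y_n^*\|\to0.\tag{4.4}$$

In particular $\|h'(\bar x)^*y_n^*\|=O(t_n)$, and the expansion of $h(x_n)$ gives $\sigma_C(y_n^*)-\langle y_n^*,h(\bar x)\rangle=O(t_n^2)$. So (4.1) holds, and $(y_n^*)$ has a weak-$*$ accumulation point $\bar y^*\ne0$. Put $\bar\mu^*:=-B^*\bar y^*$.

For any fixed $v\in Y$, the inequality $\liminf_n\langle y_n^*,v\rangle\ge0$ implies $\langle\bar y^*,v\rangle\ge0$. By the two estimates just obtained, this applies to $v\in\operatorname{Im}h'(\bar x)$ and to $v\in h(\bar x)-C$. Hence $\bar y^*\in\Lambda_{FJ}$. By (4.4) it applies to $v\in B(\operatorname{Ker}h'(\bar x))$. Hence $\bar\mu^*\in(\operatorname{Ker}h'(\bar x))^\perp$.

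Finally, let $y\in C''(s)$. Pair (4.3) with $t_n^{-2}y_n^*$, and use $\langle y_n^*,c_n\rangle\le\sigma_C(y_n^*)$ together with (4.4). This gives

$$\liminf_{n\to\infty}\big\langle y_n^*,\,B(s-z)+\tfrac12(w-y)\big\rangle\ge0,$$

and (4.2) follows. □

It remains to consider Assumption 2 in infinite dimensions. The criterion of [8, Theorem 4.8] also has a short proof, on which the preceding results do not depend. Write

$$A:=h'(\bar x),\qquad\hat C:=C-h(\bar x),\qquad Q:=\operatorname{aff}(AX-\hat C).$$

Since $0\in\hat C$, the set $Q$ is a subspace containing $AX$ and $\hat C$. Let $\pi:Y\to Y/Q$ be the quotient map.

**Definition 4.3.** *The mapping $h$ is* 2-non-degenerate *at $\bar x$ in the direction $z$, with respect to $C$ and $\vec t$, if the following hold.*

1. *$B=(h')'_{\vec t}(\bar x;z)$ exists.*
2. *$AX-\hat C$ has nonempty relative interior. As in [8], this includes that $Q$ is closed.*
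3. *For $Hs:=(As,\pi Bs)$, the set $HX-\hat C\times\{0\}$ has nonempty interior in $Q\times Y/Q$.*

We use Robinson's open mapping theorem [15, Theorem 1] in the following form. If $Z$ is a Banach space, $H\in L(X,Z)$ and $D\subset Z$ is closed and convex, then each interior point of $HX-D$ is interior to $H(M\mathcal B_X)-D$ for some $M>0$.

**Theorem 4.4.** *Let $h$ be 2-non-degenerate at $\bar x$ in the direction $z$, with respect to $C$ and $\vec t$. If $Y/Q$ or $W:=\operatorname{Im}A\cap\operatorname{aff}\hat C$ is finite dimensional, then Assumption 2 holds.*

*Proof.* Suppose that $(y_n^*)\subset\mathcal S_{Y^*}$ satisfies (4.1) and has no nonzero weak-$*$ accumulation point. By weak-$*$ compactness of $\mathcal B_{Y^*}$, it converges weak-$*$ to $0$, hence uniformly on bounded subsets of any finite dimensional subspace. We derive the contradiction $\|y_n^*\|\to0$.

By Robinson's theorem there are $(q_0,p_0)\in Q\times Y/Q$ and $\rho,M>0$ with

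$$(q_0+\rho\mathcal B_Q)\times(p_0+\rho\mathcal B_{Y/Q})\subset H(M\mathcal B_X)-\hat C\times\{0\}.\tag{4.5}$$

In particular $q_0+\rho\mathcal B_Q\subset A(M\mathcal B_X)-\hat C$. Taking the infimum of $y_n^*$ over both sets and using (4.1), we get

$$\rho\,\|y_n^*|_Q\|\le\langle y_n^*,q_0\rangle+M\|A^*y_n^*\|+\sigma_{\hat C}(y_n^*)\to0.$$

If $\dim Y/Q<\infty$, then $Y$ is the topological direct sum of $Q$ and a finite dimensional subspace, and $\|y_n^*\|\to0$ follows.

If $\dim W<\infty$, choose a linear, hence bounded, map $J:W\to X$ such that $AJ$ is the identity on $W$. Let $y\in\rho\mathcal B_Y$. Represent $(q_0,p_0+\pi y)$ and $(q_0,p_0)$ by (4.5) and subtract. This gives $s\in2M\mathcal B_X$ with $As\in W$ and $y-Bs\in Q$. With $k:=s-JAs\in\operatorname{Ker}A$ we have

$$y=(y-Bs)+BJAs+t_n^{-1}(A+t_nB)k.$$

As $y$ varies, the first term stays in a bounded subset of $Q$, the second stays in a bounded subset of the finite dimensional space $BJW$, and $k$ stays bounded. So $y_n^*$ tends to $0$ uniformly on each of the three terms, on the last by (4.1). Again $\|y_n^*\|\to0$. □

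## REFERENCES

[1] A. V. Arutyunov, E. R. Avakov, A. F. Izmailov, *Necessary optimality conditions for constrained optimization problems under relaxed constraint qualifications*, Math. Program., 114 (2008), pp. 37–68.

[2] E. R. Avakov, *Extremum conditions for smooth problems with equality-type constraints*, USSR Comput. Math. and Math. Phys., 25 (1985), pp. 24–32.

[3] M. Benko, P. Mehlitz, *On the directional asymptotic approach in optimization theory*, Math. Program., 209 (2025).

[4] F. H. Clarke, *A new approach to Lagrange multipliers*, Math. Oper. Res., 1 (1976), pp. 165–174.

[5] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl., 47 (1974), pp. 324–353.

[6] I. Ekeland, R. Temam, *Convex analysis and variational problems*, North-Holland, Amsterdam, 1976.

[7] H. Gfrerer, *Second-order optimality conditions for scalar and vector optimization problems in Banach spaces*, SIAM J. Control Optim., 45 (2006), pp. 972–997.

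[8] H. Gfrerer, *Second-order necessary conditions for nonlinear optimization problems with abstract constraints: the degenerate case*, SIAM J. Optim., 18 (2007), pp. 589–612. Theorem and formula numbers refer to the manuscript version, *Second-order necessary conditions for nonlinear optimization problems: the degenerate case*.

[9] H. Gfrerer, *On directional metric regularity, subregularity and optimality conditions for nonsmooth mathematical programs*, Set-Valued Var. Anal., 21 (2013), pp. 151–176.

[10] H. Gfrerer, *On metric pseudo-(sub)regularity of multifunctions and optimality conditions for degenerated mathematical programs*, Set-Valued Var. Anal., 22 (2014), pp. 79–115.

[11] A. D. Ioffe, *Regular points of Lipschitz functions*, Trans. Amer. Math. Soc., 251 (1979), pp. 61–69.

[12] A. Y. Kruger, P. Mehlitz, *Optimality conditions, approximate stationarity, and applications – a story beyond Lipschitzness*, ESAIM Control Optim. Calc. Var., 28 (2022), doi:10.1051/cocv/2022024.

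[13] W. Mao, J. J. Ye, *Directional optimality conditions for optimization problems in Asplund spaces*, arXiv:2608.26328, 2026.

[14] J.-P. Penot, *Optimality conditions in mathematical programming and composite optimization*, Math. Program., 67 (1994), pp. 225–245.

[15] S. M. Robinson, *Regularity and stability for convex multivalued functions*, Math. Oper. Res., 1 (1976), pp. 130–143.
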